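\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tY}{\tilde Y}
\newcommand{\bu}{\bar u}
\newcommand{\hl}{\hat\lambda}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Adv}{Adv}

\title{Sparse PCA Beyond Covariance Thresholding\\ with Few Samples and Large Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse unit vector $v\in\R^d$ from $n$ samples of $N(0,\Id+\beta vv^\top)$. Novikov (COLT 2023) gave an algorithm with running time $n\cdot d^{O(t)}$ for signal strength
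\[
\beta\gtrsim \frac{k}{\sqrt{tn}}\sqrt{\log\Big(2+\frac{td}{k^2}\Big(1+\frac dn\Big)\Big)} .
\]
That paper asks whether the term $d/n$ can be avoided, and whether larger adversarial perturbations can be tolerated. We answer both questions positively.

First, we remove the factor $1+d/n$ for every $t\le k$, down to the information-theoretic limit. For $k=\sqrt d$ and $n=d^{0.01}$, this gives a polynomial time algorithm at every constant fraction of the spectral threshold, where earlier guarantees needed quasi-polynomial time.

Second, we tolerate perturbations of the largest possible order. The logarithm is then replaced by $\log(2+td/k^2)+\log(d/k)/\log(n/t)$, and the new term is bounded whenever $n/t\ge d^{\Omega(1)}$. In the example above, this improves the known robust polynomial time guarantees by a factor $\sqrt{\log d}$.

Finally, for $k\le\sqrt{td}$, we prove lower bounds that match both logarithmic factors, against tests that are sums of arbitrary functions of $t$ columns of the data.
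\end{abstract}

\tableofcontents

\section{Introduction}

An instance of sparse PCA in the \emph{Wishart model} is an $n\times d$ matrix
\begin{equation}\label{eq:model}
Y=\sqrt\beta\,uv^\top+W .
\end{equation}
Here $v\in\R^d$ is a unit vector with at most $k$ nonzero entries, and $u\in\R^n$ and $W\in\R^{n\times d}$ have independent standard Gaussian entries. The rows of $Y$ are thus independent samples from $N(0,\Id+\beta vv^\top)$. We look for a unit vector $\hat v$ with $|\ip{\hat v,v}|\ge0.99$.

\paragraph{Classical settings.}
With unlimited time, the required signal strength is of order
\begin{equation}\label{eq:stat}
\sqrt{\tfrac kn\log(2+d/k)}+\tfrac kn\log(2+d/k),
\end{equation}
see \cite{CMW13}. Efficient algorithms are believed to need more \cite{BR13}. Thresholding the top singular vector works for $\beta\gtrsim\sqrt{d/n}+\frac kn\log d$ \cite{KNV15,dKNS20}. Diagonal Thresholding works for $\beta\gtrsim k\sqrt{\log(d)/n}$ \cite{JL09}. Covariance Thresholding replaces $\log d$ by $\log(2+d/k^2)$ when there are enough samples \cite{KNV15,DM16}. Limited brute force instead gains a factor $\sqrt t$ in time $d^{O(t)}$ \cite{DKWB19,HSV20}.

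Novikov \cite[Theorem 1.1]{Nov23} obtained the last two gains together. If $n\gtrsim k\gtrsim t\log^2d$, that algorithm runs in time $n\cdot d^{O(t)}$ and succeeds for
\begin{equation}\label{eq:nov}
\beta\gtrsim \frac{k}{\sqrt{tn}}\sqrt{\log\Big(2+\frac{td}{k^2}\Big(1+\frac dn\Big)\Big)} .
\end{equation}
When $k\lesssim\sqrt d$ and $n\le d^{0.99}$, the logarithm is again of order $\log d$, so the advantage over limited brute force disappears. An estimator based on polynomials avoids the term $d/n$ \cite{dKNS20}, but it offers no tradeoff in $t$. Obtaining the tradeoff for $n\ll d$ is posed as an open question in \cite{Nov23}.

\paragraph{Semidefinite programming and adversarial perturbations.}
In the robust version of the problem we observe $Y+E$, where $E$ may depend on $u,v,W$. Let $\|E\|_{1\to2}$ be the largest norm of a column of $E$. The natural scale for it is
\[
b_*=\min\{\beta,\sqrt\beta\}\sqrt{n/k}.
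\]
Indeed, suppose that the nonzero entries of $v$ are $\pm1/\sqrt k$. The matrix $E=-(1-(1+\beta)^{-1/2})Yvv^\top$ turns $Y$ into pure Gaussian noise, and its columns have norm $O(b_*)$ with high probability.

The basic SDP \cite{dGJL07} and a sum-of-squares version of limited brute force withstand perturbations at this scale \cite{dKNS20}. The robust version of \eqref{eq:nov}, which is \cite[Theorem 1.2]{Nov23}, allows $\|E\|_{1\to2}\le\varepsilon b_*$ only if
\[
\varepsilon\sqrt{\log(1/\varepsilon)}\lesssim\min\big\{1,\ \min\{\beta,\sqrt\beta\}\sqrt{n/d}\big\}.
\]
Handling larger $E$ is a second open problem of that paper.

Recent work has treated more general covariance matrices \cite{KSTZ26}, faster algorithms for very sparse vectors \cite{IP26}, and the analogous tradeoff for planted clique \cite{KM26}. To our knowledge, the two questions above have remained open.

\subsection{Results}

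Throughout, $1\le t\le k\le d$ are integers and
\[
L=\log\Big(2+\frac{td}{k^2}\Big),\qquad q=\frac{\log(d/k)}{\log(n/t)} .
\]
The algorithms receive the data, $k$ and $t$. They do not know $\beta$.

\paragraph{Classical settings.}
Our first result removes the term $d/n$ from \eqref{eq:nov}, along with the assumption $n\gtrsim k\gtrsim t\log^2d$.

\begin{theorem}[The Wishart model]\label{thm:main}
There are an absolute constant $C$ and an algorithm with running time $n\cdot d^{O(t)}$ with the following property. If $Y$ is as in \eqref{eq:model} and
\[
\beta\ge C\frac{k}{\sqrt{tn}}\sqrt{\log\Big(2+\frac{td}{k^2}\Big)}+C\,\frac kn\log\Big(2+\frac dk\Big),
\]
then the output is a unit vector $\hat v$ that satisfies $|\ip{\hat v,v}|\ge0.99$ with probability $1-o(1)$ as $n,d\to\infty$.
\end{theorem}

The second term is part of the statistical threshold \eqref{eq:stat}, so no estimator can avoid it. It is absorbed by the first term once $n\ge t\log^2d$. At $t=k$ the whole condition becomes \eqref{eq:stat}.

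For example, let $k=\sqrt d$, $n=d^\alpha$ and $\beta=\varepsilon\sqrt{d/n}$, with constants $0<\alpha<1$ and $0<\varepsilon<1/2$. We can take $t=O(\varepsilon^{-2}\log(1/\varepsilon))$, which gives polynomial time. For small $\varepsilon$, the earlier guarantees need $t\gtrsim\log d$. The theorem is new even for $t=1$, where it removes the term $\log d/\log n$ from the guarantee of \cite{dKNS20} (see Table~\ref{tab}).

\paragraph{Adversarial perturbations.}
Our second result allows a constant fraction of $b_*$.

\begin{theorem}[The Wishart model with perturbations]\label{thm:robust}
There are an absolute constant $C$ and an algorithm with running time $n\cdot d^{O(t)}$ with the following property. Let $Y$ be as in \eqref{eq:model}, with $n\ge Ct\log^2d$ and
\[
\beta\ge C\frac{k}{\sqrt{tn}}\sqrt{\log\Big(2+\frac{td}{k^2}\Big)+\frac{\log(d/k)}{\log(n/t)}} .
\]
With probability $1-o(1)$ as $d\to\infty$, for every $E$ with $\|E\|_{1\to2}\le b_*/C$, the output on $Y+E$ is a unit vector $\hat v$ that satisfies $|\ip{\hat v,v}|\ge0.99$.
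\end{theorem}

Since $2q-1=\log\big(\frac{td^2}{k^2n}\big)/\log(n/t)$, the quantity $L+q$ is at most a constant times the logarithm in \eqref{eq:nov}. Hence Theorem~\ref{thm:robust} contains both Theorems 1.1 and 1.2 of \cite{Nov23}.

In the example above, $q=O(1/\alpha)$. So polynomial time still suffices for $\beta=\varepsilon\sqrt{d/n}$, under perturbations of order $b_*$. The robust polynomial time guarantees of \cite{dKNS20,Nov23} need $\beta\gtrsim\sqrt{(d/n)\log d}$ there.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Estimator & Sufficient order of $\beta$ & Time & Perturbations\\ \hline\hline
SVD with thresholding & $\sqrt{d/n}+\frac kn\log d$ & polynomial & no\\ \hline
Polynomials \cite{dKNS20} & $\frac k{\sqrt n}\sqrt{\log\frac d{k^2}+\frac{\log d}{\log n}}$ & polynomial & no\\ \hline
Basic SDP \cite{dKNS20} & $\frac k{\sqrt n}\sqrt{\log(2+\frac d{k^2}+\frac dn)}$ & polynomial & full scale\\ \hline
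Sum-of-squares \cite{dKNS20} & $\frac k{\sqrt{tn}}\sqrt{\log d}$ & $n^{O(1)}d^{O(t)}$ & full scale\\ \hline
\cite{Nov23} & $\frac k{\sqrt{tn}}\sqrt{\log(2+\frac{td}{k^2}(1+\frac dn))}$ & $n\cdot d^{O(t)}$ & restricted\\ \hline
Theorem~\ref{thm:main} & $\frac k{\sqrt{tn}}\sqrt{L}$ & $n\cdot d^{O(t)}$ & no\\ \hline
Theorem~\ref{thm:robust} & $\frac k{\sqrt{tn}}\sqrt{L+q}$ & $n\cdot d^{O(t)}$ & full scale\\ \hline
\end{tabular}
\caption{Guarantees for $n\gtrsim t\log^2d$. The second row also needs $d^{1-o(1)}\lesssim k^2\lesssim d$ and $n\gtrsim\log^5d$. The fifth row also needs $n\gtrsim k\gtrsim t\log^2d$.}\label{tab}
\end{table}

\paragraph{Lower bounds.}
For $n\gtrsim d$ and $E=0$, our condition on $\beta$ has the same order as \eqref{eq:nov}. The next result suggests that this cannot be improved, and that the term $q$ is a real cost of robustness.

A function of an $n\times d$ matrix has \emph{column degree} at most $t$ if it is a sum of square-integrable functions, each depending on at most $t$ columns. This is the coordinate degree of \cite{Hop18,BBH21,Kun24}, with columns as coordinates. The class contains all polynomials of degree $t$. Let $\mathbb Q$ be the law of $W$. For another law $\mathbb P$, let $\Adv_t(\mathbb P)$ be the supremum of $\E_{\mathbb P}f/\sqrt{\E_{\mathbb Q}f^2}$ over this class. If it is bounded, no function in the class separates $\mathbb P$ from $\mathbb Q$ by a growing number of standard deviations.

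We use the usual prior: the $v_i$ are independent, equal to $\pm1/\sqrt k$ with probability $k/(2d)$ each, and zero otherwise. We also condition on $\|u\|^2\le2n$, an event of probability $1-e^{-\Omega(n)}$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $k\le\sqrt{td}$.
\begin{enumerate}
\item[(a)] If $\beta\le c\frac k{\sqrt{tn}}\sqrt L$, then the law of $Y$ has $\Adv_t\le\sqrt2$.
\item[(b)] Let $d\to\infty$ and $n/(t\log^2d)\to\infty$. If $\beta\le c\frac k{\sqrt{tn}}\sqrt{L+q}$, then there is a random $E$ such that $\|E\|_{1\to2}=o(b_*)$ with probability $1-o(1)$, and the law of $Y+E$ has $\Adv_t\le\sqrt2$ for large $d$.
\end{enumerate}
\end{theorem}

These are detection bounds for a restricted class of tests. They are evidence of optimality and do not rule out all algorithms with running time $d^{O(t)}$.

\section{Techniques}

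In this informal overview the nonzero entries of $v$ are $\pm1/\sqrt k$. We write $Y_i$ for the $i$-th column of $Y$, and $\lambda\approx\beta n$ for the size of the spike in $Y^\top Y$.

We start from the scheme of \cite{Nov23}, which adapts an idea of \cite{AKS98}. A \emph{seed} is a vector $s\in\{0,\pm1\}^d$ with $t$ nonzero entries. For each seed, keep only the columns that correlate with $Ys$. If $s$ agrees with the signs of $v$, then most of the support survives, along with at most $m=k^2/t$ noise columns. The signal condition gives $\lambda\gtrsim\sqrt{mn}$.

\paragraph{Few samples.}
The $m\times m$ Gram matrix of the surviving columns has noise of order $\sqrt{mn}+m$. The second summand causes the term $d/n$ in \eqref{eq:nov}. We use the $n\times n$ matrix $\sum_iY_iY_i^\top$ instead. There the summand $m$ should be a multiple of the identity, which does not affect eigenvectors.

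A union bound over sets of surviving columns would destroy this structure. However, the selection looks at each column in only one direction, that of $Ys$. After projecting this direction away, the surviving noise columns are exactly independent Gaussians. We can then estimate $u$, and from it $v$.

\paragraph{Adversarial perturbations.}
The adversary can spoil both steps. First, it can make many noise columns survive. We therefore let a convex program choose weights $f_s\in[-1,1]^d$ for all seeds at once. Each $f_s$ must have small norm. It must also follow the large observed correlations, except where one matrix of corrections, shared by all seeds, explains them away. That matrix is too small to hide the signal from all correct seeds.

Second, the adversary can change the top eigenvector of $\sum_iY_iY_i^\top$. Robustness calls for an upper bound on the whole quadratic form of the noise, so the term $m\cdot\Id$ is no longer harmless. We cancel it by using two disjoint seeds and the matrices
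\[
M_{ss'}=\sum_if_{si}f_{s'i}\,Y_iY_i^\top .
\]
On noise columns, the intended weight is $\phi(\ip{W_i,Ws}/\|Ws\|)$. Here $\phi$ is a threshold function, adjusted so that its first $p$ Hermite coefficients vanish. The vectors $Ws$ and $Ws'$ have correlation at most $(t/n)^{1/4}$, so the mean of the noise has norm $O(d(t/n)^{p/4})$. This is negligible for $p\approx4q$, which explains the term $q$.

As a result, all the $M_{ss'}$ are bounded, up to a small error, by one matrix $R$ of trace $O(\lambda)$. On the other hand, averaging over pairs of correct seeds turns the weights $f_{si}f_{s'i}$ into squares. The noise columns then cannot cancel the signal, so every such $R$ is large in the direction of $u$. This argument survives a semidefinite relaxation.

\begin{remark}[Earlier ideas used]
Seeds, averaging over disjoint correct seeds, and the final selection from a list come from \cite{Nov23}. Lemma~\ref{lem:form} follows the analysis of the basic SDP in \cite{dKNS20}. Selecting columns and then running PCA in sample space also appears in \cite{JW16}, with a different selection rule. Matching Gaussian moments, directly or by duality, is a standard tool for lower bounds \cite{DKS17,DKPZ21}. Moment-matching adversaries for sparse PCA appear in \cite{dKNS20}, as does a term similar to $q$ in a non-robust guarantee.
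\end{remark}

\section{The Wishart Model}\label{sec:wishart}

\paragraph{Notation.}
For a matrix $M$, we write $M_i$ for a column, $M_H$ for the columns in a set $H$, and $M_{HH}$ for a principal submatrix. The spectral, Frobenius and entrywise $\ell_1$ norms are $\|M\|$, $\|M\|_F$ and $\|M\|_1$. For a vector $x$, we write $x_H$ for its restriction to $H$ and $|x|$ for its entrywise absolute value. The set of seeds is $\cS_t$, and $K=\supp(v)$. A seed $s$ is \emph{correct on} $S\subseteq K$ if $\supp(s)\subseteq S$ and $s_i=\sign(v_i)$ on $\supp(s)$.

Let $\delta>0$ be a sufficiently small constant, let $\eta=\delta^2$, and let $C$ be sufficiently large in terms of $\delta$. Constants hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute and do not depend on $\delta$ or $C$. We prove Theorems~\ref{thm:main} and~\ref{thm:robust} with the conclusion that $\hat v$ is within distance $O(\delta)$ of $\pm v$. As usual, we treat eigenvectors and solutions of convex programs as exact.

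Put $m=k^2/t$ and $h(x)=x\log(2+d/x)$. The function $h$ is increasing, and $h(ax)\le ah(x)$ for $a\ge1$. Moreover,
\[
h(1)\ge\log d,\qquad kL\le h(k)\le h(m)=mL,\qquad 2^j\tbinom dj\le(2ed/j)^j\le e^{2h(j)} .
\]
Also $kL\ge k\log(2+d/k^2)\to\infty$ as $d\to\infty$.

\paragraph{Common setup.}
Until the end of Lemma~\ref{lem:hints}, we assume the hypotheses of either theorem. The input is $\tY=Y+E$, with $E=0$ for Theorem~\ref{thm:main}. Let $b=\|E\|_{1\to2}$. With probability $1-o(1)$ we have $n/2\le\|u\|^2\le2n$. We fix such a $u$ and put
\[
\bu=u/\|u\|,\qquad\lambda=\beta\|u\|^2,\qquad\Lambda=\min\{\lambda,\lambda^2/n\}.
\]
Thus $Y=\sqrt\lambda\,\bu v^\top+W$. The hypotheses give
\begin{equation}\label{eq:hyp}
\lambda^2/n\ge C^2h(m)/4,\qquad\Lambda\gtrsim Ch(k),\qquad kb^2\le4\Lambda/C^2 .
\end{equation}
For Theorem~\ref{thm:robust}, the middle bound uses
\begin{equation}\label{eq:klogd}
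\lambda\ge\tfrac C2k\sqrt{n(L+q)/t}\gtrsim Ck\log d .
\end{equation}
In particular, $h(k)$ and $kb^2$ are at most $\eta^2\Lambda$. We call the signal \emph{strong} if $\lambda\ge2n/\eta^2$, and \emph{weak} otherwise. For a weak signal,
\begin{equation}\label{eq:weak}
\Lambda\ge\eta^2\lambda^2/(2n)\ge\eta^2C^2h(m)/8 .
\end{equation}

Apply Fact~\ref{f:gauss} to $W_H$ and to $\bu^\top W_H$ with $x=4h(|H|)$, and take a union bound. With probability $1-O(1/d)$, all nonempty $H\subseteq[d]$ satisfy
\begin{equation}\label{eq:unif}
\|W_H^\top W_H-n\Id\|\lesssim\sqrt{nh(|H|)}+h(|H|),\qquad\|W_H^\top\bu\|^2\lesssim h(|H|).
\end{equation}
This implies $\|W_H\|^2\lesssim n+h(|H|)$. Finally, let $G=\tY^\top\tY-n\Id$. Then
\begin{equation}\label{eq:G}
G=\lambda vv^\top+\Gamma+B+B^\top,\qquad\Gamma=W^\top W-n\Id,\qquad B=\sqrt\lambda\,W^\top\bu v^\top+E^\top Y+\tfrac12E^\top E .
\end{equation}

Let $\cP(H)$ be the set of $d\times d$ matrices $X\succeq0$ that are supported on $H\times H$ and have $\Tr X=1$ and $\|X\|_1\le k$.

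\begin{lemma}\label{lem:form}
Assume \eqref{eq:unif}. If $h(|H|)\le\eta^2\Lambda$, then $|\ip{X,G-\lambda vv^\top}|\lesssim\eta\lambda$ for all $X\in\cP(H)$.
\end{lemma}
\begin{proof}
Note that $\Lambda(n+\lambda)\le2\lambda^2$. By \eqref{eq:unif}, both $\|\Gamma_{HH}\|$ and $\sqrt\lambda\|W_H^\top\bu\|$ are $O(\eta\lambda)$, and $\|Y_H\|^2\lesssim n+\lambda$. Next,
\[
\|EX^{1/2}\|_F^2=\ip{X,E^\top E}\le kb^2\le\eta^2\Lambda .
\]
By Cauchy--Schwarz, $|\ip{X,E^\top Y}|\le\|EX^{1/2}\|_F\|Y_H\|\lesssim\eta\lambda$. This covers all the terms in \eqref{eq:G}.
\end{proof}

Both algorithms produce a list of \emph{hints}. A hint is either a set $H\subseteq[d]$ or a unit vector $w\in\R^n$.
\begin{itemize}
\item A set $H$ is \emph{useful} if $h(|H|)\le\eta^2\Lambda$ and $\|v_{[d]\setminus H}\|=O(\delta)$.
\item A vector $w$ is \emph{useful} if the signal is strong and $|\ip{w,\bu}|\ge1/11$.
\end{itemize}

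\begin{lemma}\label{lem:hints}
Assume \eqref{eq:unif}. From any list that contains a useful hint, we can compute a unit vector within distance $O(\delta)$ of $\pm v$, in time $n\cdot d^{O(1)}$ per hint.
\end{lemma}
\begin{proof}
For each set $H$, maximize $\ip{X,G}$ over $\cP(H)$, and record an orthonormal eigenbasis of the maximizer. For each vector $w$, record $\tY^\top w$. Restrict each nonzero recorded vector to its $k$ entries of largest magnitude, and normalize it. Among these candidates $x$, output one that maximizes $x^\top Gx$.

Suppose that $H$ is useful. Compare the maximizer $X$ with $v_Hv_H^\top/\|v_H\|^2\in\cP(H)$. Lemma~\ref{lem:form} gives
\[
v^\top Xv\ge\|v_H\|^2-O(\eta)\ge1-O(\delta^2).
\]
The left side is a weighted average of $\ip{x,v}^2$ over the eigenbasis. So some eigenvector is within $O(\delta)$ of $\pm v$. By Fact~\ref{f:trunc}, the same holds for its candidate.

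Suppose that $w$ is useful. We have $\tY^\top w=\sqrt\lambda\ip{\bu,w}v+(W+E)^\top w$. On any $2k$ coordinates, the last term has norm $O(\sqrt{n+h(k)}+b\sqrt k)=O(\eta\sqrt\lambda)$. By Fact~\ref{f:trunc}, the candidate is within $O(\eta)$ of $\pm v$.

Finally, each candidate $x$ has $xx^\top\in\cP(\supp(x))$. Lemma~\ref{lem:form} gives $x^\top Gx=\lambda\ip{x,v}^2\pm O(\eta\lambda)$. Hence the output satisfies $\ip{\hat v,v}^2\ge1-O(\delta^2)$.
\end{proof}

\paragraph{The algorithm.}
Now assume the hypotheses of Theorem~\ref{thm:main}. For each $s\in\cS_t$, define
\[
T=\supp(s),\qquad g=\frac{Ys}{\|Ys\|},\qquad P=\Id-gg^\top,\qquad H=T\cup\{i:|\ip{Y_i,g}|\ge3\sqrt L\}.
\]
Let $w$ be a top left singular vector of $PY_H$. Add $T$, $H$, $g$ and $w$ to the list of hints. Then apply Lemma~\ref{lem:hints}. The total time is $n\cdot d^{O(t)}$.

For the analysis, let $S=\{i:|v_i|\ge\delta/\sqrt k\}$, so that $\|v_{[d]\setminus S}\|\le\delta$.

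\begin{lemma}\label{lem:screen}
Fix a seed $s$ that is correct on $S$, and let $U=H\setminus K$. With probability $1-o(1)$,
\[
\|v_{[d]\setminus H}\|\lesssim\delta,\qquad|U|\le m,\qquad\big\|PW_UW_U^\top P-|U|P\big\|\lesssim\sqrt{mn}+n .
\]
\end{lemma}
\begin{proof}
Write $Ys=\sqrt t\,(a\bu+z)$, where $z=Ws/\sqrt t$ is standard Gaussian and
\[
a=\sqrt{\lambda/t}\,\ip{v,s}\ge\delta\sqrt{\lambda t/k}.
\]
By \eqref{eq:hyp}, $\lambda t/k\gtrsim\sqrt n$, so $a\to\infty$. Hence $|\ip{z,\bu}|\le a/2$ and $\|z\|\le2\sqrt n$ with probability $1-o(1)$. In that case $\ip{g,\bu}\gtrsim\min\{1,a/\sqrt n\}$. So $\gamma=\sqrt\lambda\ip{g,\bu}$ satisfies
\[
\gamma^2\gtrsim\min\Big\{\lambda,\frac{\delta^2\lambda^2t}{kn}\Big\}\gtrsim\min\{C,\delta^2C^2\}\,kL ,
\]
and therefore $\gamma\ge\sqrt{kL}/\delta$.

Condition on $W_T$, which fixes $g$. The variables $\xi_i=\ip{W_i,g}$ with $i\notin T$ are independent standard Gaussians, and $\ip{Y_i,g}=\gamma v_i+\xi_i$. By Fact~\ref{f:gauss}, $\|\xi_{K\setminus T}\|^2\lesssim kL$ with probability at least $1-2e^{-kL}$. Each $i\in K\setminus H$ satisfies $\gamma|v_i|\le3\sqrt L+|\xi_i|$. Hence $\|v_{[d]\setminus H}\|\lesssim\sqrt{kL}/\gamma\le\delta$.

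Each $i\notin K$ lies in $U$ independently, with probability at most $2e^{-9L/2}$. We have $d/m\le e^L$ and $L\ge\log2$. So Fact~\ref{f:chernoff} gives
\[
\Pr[|U|\ge m]\le(2e\cdot e^{-7L/2})^m\le e^{-mL}\le1/d .
\]

The set $U$ is determined by the $\xi_i$, which are independent of the vectors $PW_i$. Given $U$, the columns of $PW_U$ are therefore independent standard Gaussians in $g^\perp$. The last bound follows from Fact~\ref{f:gauss}, applied to the transpose of this matrix with $x=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:hints}, it suffices to find a useful hint in the list. If $|S|<t$, then some $T$ contains $S$, and this $T$ is useful. Otherwise, fix a seed that is correct on $S$ and apply Lemma~\ref{lem:screen}. We get $|H|\le k+m\le2m$. If the signal is weak, then $H$ is useful by \eqref{eq:weak}.

Suppose that the signal is strong. If $|\ip{g,\bu}|\ge1/2$, then $g$ is useful. Otherwise $\|P\bu\|^2\ge3/4$. We have $\|W_K\|\lesssim\eta\sqrt\lambda$ by \eqref{eq:unif}, and $\sqrt{mn}+n\lesssim\eta\lambda$ by \eqref{eq:hyp}. Splitting $H$ into $H\cap K$ and $U$ gives
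\[
\big\|PY_HY_H^\top P-|U|P-\lambda\|v_H\|^2(P\bu)(P\bu)^\top\big\|\lesssim\eta\lambda .
\]
On $g^\perp$, the matrix $|U|P$ is a multiple of the identity. Hence $\ip{w,\bu}^2\ge3/4-O(\eta)$, and $w$ is useful.
\end{proof}

\section{Adversarial Perturbations}

In this section we assume the hypotheses of Theorem~\ref{thm:robust} and keep the common setup of Section~\ref{sec:wishart}. All probabilistic events below depend only on $u$ and $W$, so they serve for all $E$ at once.

\paragraph{The algorithm.}
The programs below have two parameters, a power of two $\hl$ and a number $\kappa\in\{k,\,k/\log d\}$. Put
\[
\theta=\frac{\delta^2\hl t}{8\kappa},\qquad m_\kappa=\begin{cases}m&\text{if }\kappa=k,\\ k&\text{otherwise.}\end{cases}
\]
The \emph{first program} has variables $f_s\in[-1,1]^d$ for $s\in\cS_t$, and a $d\times d$ matrix $A$ with nonnegative entries. With $D=A+A^\top$, its constraints are:
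\begin{enumerate}
\item[(P1)] any $k$ entries from one row of $A$ have Euclidean norm at most $\eta\hl/\sqrt k$;
\item[(P2)] $f_{si}(Gs)_i-\frac12|(Gs)_i|\ge-\theta-2(D|s|)_i$ for all $s$ and $i$;
\item[(P3)] $\|f_s\|^2\le3m_\kappa$ for all $s$.
\end{enumerate}
The \emph{second program} has further variables: matrices $F_s\in\R^{n\times d}$, stacked vertically into a matrix $F$; a symmetric matrix $M$ with $n\times n$ blocks $M_{ss'}$; and an $n\times n$ matrix $R\succeq0$. In addition to (P1)--(P3), it requires:
\begin{enumerate}
\item[(P4)] $\|(F_s)_i-f_{si}\tY_i\|\le\eta\sqrt{\hl/k}$ for all $s$ and $i$;
\item[(P5)] $M\succeq FF^\top$ and $\Tr R\le2\hl$;
\item[(P6)] $\frac12(M_{ss'}+M_{s's})\preceq R+\eta\hl\,\Id$ whenever $s$ and $s'$ have disjoint supports;
\item[(P7)] $M_{ss}\preceq R+(\eta\hl+m)\Id$ for all $s$.
\end{enumerate}
Both programs are convex, with bounded feasible regions and efficient separation oracles. Indeed, (P1) is checked by sorting, (P2) is linear since $G$ is known, and $M\succeq FF^\top$ is a linear matrix inequality by the Schur complement.

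The list of hints starts with the supports of all seeds. For each choice of parameters, we do the following, skipping infeasible programs.
\begin{enumerate}
\item Solve the first program, and add the sets $H_s=\{i:|f_{si}|\ge1/8\}$ for all $s$.
\item If $n<d$, solve the second program, and add an orthonormal eigenbasis of $R$.
\end{enumerate}
Then we apply Lemma~\ref{lem:hints}.

On the event \eqref{eq:unif}, we have $\lambda/4\le(\bu^\top\tY v)^2\le\|\tY\|_F^2\lesssim nd\lambda$. So we can list $O(\log(nd))$ powers of two, one of which satisfies $\lambda\le\hl<2\lambda$. The first program has size $d^{O(t)}$, and so does the second when $n<d$. The total time is $n\cdot d^{O(t)}$.

\paragraph{The right parameters.}
From now on, $\lambda\le\hl<2\lambda$. If at least $k/\log d$ entries of $v$ have magnitude at least $\delta/\sqrt k$, take $\kappa=k$. Otherwise take $\kappa=k/\log d$. Put $S=\{i:|v_i|\ge\delta/\sqrt\kappa\}$. Then
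\begin{equation}\label{eq:S}
\|v_{[d]\setminus S}\|^2\le2\delta^2,\qquad\text{and}\qquad|S|\ge k/\log d\ \text{ if }\kappa=k .
\end{equation}
For the first bound, the entries smaller than $\delta/\sqrt k$ contribute at most $\delta^2$. There are at most $\kappa$ other entries outside $S$, and each contributes at most $\delta^2/\kappa$.

Since $h(t)\lesssim n/C$, the event \eqref{eq:unif} implies
\begin{equation}\label{eq:Ws}
\|Ws\|\le2\sqrt{tn}\qquad\text{for all }s\in\cS_t .
\end{equation}
We first show that the programs are feasible, and then that every solution reveals the signal. Let $A^*_{ij}=|B_{ij}|$, with $B$ as in \eqref{eq:G}, and let $D^*=A^*+A^{*\top}$.

\begin{lemma}\label{lem:A}
On the event \eqref{eq:unif}, the matrix $A^*$ satisfies (P1).
\end{lemma}
\begin{proof}
Let $|J|=k$. The restriction of row $i$ of $B$ to $J$ has norm at most
\[
\sqrt\lambda\,|\ip{W_i,\bu}|+b\|Y_J\|+b^2\sqrt k\lesssim\sqrt{\lambda\log d}+b\sqrt{n+\lambda}\lesssim\frac{\lambda}{\sqrt{Ck}} .
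\]
We used \eqref{eq:hyp}, \eqref{eq:klogd} and $\Lambda(n+\lambda)\le2\lambda^2$.
\end{proof}

For functions on $\R$, norms and orthogonality refer to the standard Gaussian measure. Put $p=\lceil4q\rceil$ and $\tau=\theta/(3\sqrt{tn})$.

\begin{lemma}\label{lem:phi}
There is a function $\phi:\R\to[-1,1]$, orthogonal to all polynomials of degree at most $p+2$, such that
\[
\sigma:=\|\phi\|_2\le(2+d/m_\kappa)^{-3},\qquad z\phi(z)-\tfrac12|z|\ge-\tfrac32\tau\quad\text{for all }z .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:klogd}, $\tau\ge\frac{\delta^2C}{48}\cdot\frac k\kappa\sqrt{L+q}$. The quantity $\log(2+d/m_\kappa)$ equals $L$ if $\kappa=k$, and is $O(\log d)=O(k/\kappa)$ otherwise. So for large $C$,
\[
\zeta:=4\cdot3^{p+2}e^{-\tau^2/4}\le(2+d/m_\kappa)^{-3}\le1/8 .
\]
Let $\psi(z)=\frac34\sign(z)\mathbf 1_{\{|z|\ge\tau\}}$, so that $\|\psi\|_2\le2e^{-\tau^2/4}$. Lemma~\ref{lem:match} gives a function $\chi$ with $|\chi|\le\zeta/2$ such that $\phi=\psi-\chi$ is orthogonal to polynomials of degree at most $p+2$. Then $|\phi|\le1$ and $\sigma\le\zeta$. For $|z|\ge\tau$ we have $z\phi(z)\ge|z|/2$. For $|z|<\tau$, the required inequality follows from $|\phi|\le1$.
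\end{proof}

\begin{lemma}\label{lem:cov}
Let $g,g'\in\R^n$ be unit vectors with $\rho=\ip{g,g'}$. For at most $d$ independent vectors $x_i\sim N(0,\Id_n)$, put
\[
Z=\sum_i\phi(\ip{x_i,g})\,\phi(\ip{x_i,g'})\,x_ix_i^\top .
\]
Then $\|Z-\E Z\|\lesssim\sqrt{d\sigma n}+n$ with probability at least $1-2e^{-n}$, and $\|\E Z\|\le2d\sigma$. If $|\rho|\le1/2$, then also $\|\E Z\|\lesssim d|\rho|^p$.
\end{lemma}
\begin{proof}
Fix a unit vector $w$. For $x\sim N(0,\Id_n)$, let $y=\ip{x,g}$, $y'=\ip{x,g'}$ and $X=\phi(y)\phi(y')\ip{x,w}^2$. Since $|\phi|\le1$, Cauchy--Schwarz gives, for integers $r\ge1$,
\[
\E|X|^r\le\E\big[|\phi(y)|\ip{x,w}^{2r}\big]\le\sigma\sqrt{(4r-1)!!}\le\sigma4^rr! .
\]
For $r=1$, the middle bound shows that $\|\E Z\|\le\sqrt3\,d\sigma$. By Fact~\ref{f:bern} with $V=32d\sigma$ and $a=4$, we have $|w^\top(Z-\E Z)w|\lesssim\sqrt{d\sigma n}+n$ except with probability $2e^{-4n}$. A union bound over a $1/4$-net of the sphere of size at most $9^n$ proves the first claim.

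Now let $|\rho|\le1/2$. Write $w=\alpha g+\alpha'g'+w_\perp$, with $w_\perp$ orthogonal to $g$ and $g'$. Then $\alpha^2+\alpha'^2\le2$ and
\[
\E X=\E\big[\phi(y)\phi(y')\big((\alpha y+\alpha'y')^2+\|w_\perp\|^2\big)\big].
\]
For $j\le2$, the function $z^j\phi(z)$ has norm at most $\sqrt3$ and is orthogonal to polynomials of degree at most $p$. Expand the square and apply Fact~\ref{f:hermite} to each term. This gives $|\E X|\lesssim|\rho|^p$.
\end{proof}

\begin{lemma}\label{lem:feasible}
With probability $1-o(1)$, the first program is feasible. If $\kappa=k$ and the signal is strong, the same holds for the second program.
\end{lemma}
\begin{proof}
Take $A=A^*$, so that (P1) holds by Lemma~\ref{lem:A}. Put $g_s=Ws/\|Ws\|$ and
\[
f_{si}=\begin{cases}\sign((Gs)_i)&\text{if }i\in K\cup\supp(s),\\ \phi(\ip{W_i,g_s})&\text{otherwise.}\end{cases}
\]

\emph{Constraint (P2).} It is clear in the first case. In the second case, let $x=\ip{W_i,Ws}$. Since $v_i=s_i=0$, equation \eqref{eq:G} gives $|(Gs)_i-x|\le(D^*|s|)_i$. By Lemma~\ref{lem:phi} and \eqref{eq:Ws},
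\[
f_{si}x-\tfrac12|x|\ge-\tfrac32\tau\|Ws\|\ge-\theta .
\]
For fixed $f_{si}\in[-1,1]$, the left side is a $\frac32$-Lipschitz function of $x$. This proves (P2).

\emph{Constraint (P3).} The indices of the first case contribute at most $2k\le2m_\kappa$. Given $W_{\supp(s)}$, the other $f_{si}^2$ are independent, lie in $[0,1]$, and have mean $\sigma^2$. By Fact~\ref{f:chernoff}, their sum exceeds $m_\kappa$ with probability at most
\[
(ed\sigma^2/m_\kappa)^{m_\kappa}\le e^{-4h(m_\kappa)} .
\]
There are at most $e^{2h(t)}\le e^{2h(m_\kappa)}$ seeds, so a union bound proves (P3).

\emph{The second program.} Let $\kappa=k$ and let the signal be strong. Take
\[
(F_s)_i=f_{si}Y_i,\qquad M=FF^\top,\qquad R=2\lambda\bu\bu^\top .
\]
Then (P4) and (P5) hold, and $M_{ss'}=\sum_if_{si}f_{s'i}Y_iY_i^\top$. Let $s,s'$ be equal or have disjoint supports, and put $J=K\cup\supp(s)\cup\supp(s')$. Since $|J|\le3k$, \eqref{eq:unif} gives
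\[
\sum_{i\in J}f_{si}f_{s'i}Y_iY_i^\top\preceq Y_JY_J^\top\preceq R+2W_JW_J^\top\preceq R+O(\eta^2\lambda)\Id .
\]
Given $W_J$, the sum over $i\notin J$ is a matrix $Z$ as in Lemma~\ref{lem:cov}, with $g=g_s$ and $g'=g_{s'}$. There are at most $(2d)^{2t}\le e^{n/2}$ pairs, and $2d\sigma\le m$. So with probability $1-o(1)$, all pairs satisfy
\[
\|Z-\E Z\|\lesssim\sqrt{mn}+n\lesssim\eta^2\lambda,\qquad\|\E Z\|\le m ,
\]
where the expectation is conditional on $W_J$. Since $\eta$ is small, this proves (P7).

If the supports are disjoint, $g_s$ and $g_{s'}$ are independent uniform unit vectors. By Fact~\ref{f:sphere}, $|\ip{g_s,g_{s'}}|\le(t/n)^{1/4}\le1/2$ except with probability $2e^{-\sqrt{tn}/2}$. As $\sqrt{tn}\ge\sqrt C\,t\log d$, this holds for all such pairs with probability $1-o(1)$. Lemma~\ref{lem:cov} then gives
\[
\|\E Z\|\lesssim d(t/n)^{p/4}\le d(t/n)^q=k\lesssim\eta^2\lambda ,
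\]
which proves (P6).
\end{proof}

Suppose that $|S|\ge t$. Fix a family $\mathcal C$ of $N=\lfloor|S|/t\rfloor\ge|S|/(2t)$ seeds that are correct on $S$ and have disjoint supports.

\begin{lemma}\label{lem:sound}
With probability $1-o(1)$, for every solution of (P1) and (P2) there are nonnegative vectors $r_s\in\R^S$, $s\in\mathcal C$, such that
\[
f_{si}v_i\ge\tfrac14|v_i|-r_{si}\quad\text{for all }s\in\mathcal C,\ i\in S,\qquad\text{and}\qquad\frac1N\sum_{s\in\mathcal C}\|r_s\|^2\lesssim\delta^2 .
\]
\end{lemma}
\begin{proof}
Put $\gamma=\delta\lambda t/\sqrt\kappa$. For $s\in\mathcal C$ and $i\in S$, we have $\lambda\ip{v,s}\ge\gamma$ and $\theta\le\gamma|v_i|/4$. By \eqref{eq:G},
\[
\big|(Gs)_i-\lambda\ip{v,s}v_i\big|\le|(\Gamma s)_i|+(D^*|s|)_i .
\]
Define $r_{si}=\frac2\gamma\big(|(\Gamma s)_i|+(D^*|s|)_i+(D|s|)_i\big)$. Constraint (P2) and the Lipschitz bound used above give
\[
\lambda\ip{v,s}\big(f_{si}v_i-\tfrac12|v_i|\big)\ge-\theta-\gamma r_{si} .
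\]
Dividing by $\lambda\ip{v,s}$ proves the first claim.

We now bound the terms of $r_s$. By Fact~\ref{f:gauss}, $\|\Gamma_{KK}\|\lesssim\sqrt{nkL}+kL$ with probability at least $1-2e^{-kL}$. We claim that then
\[
\|(\Gamma s)_K\|^2\lesssim tnkL\qquad\text{for all }s\in\mathcal C .
\]
If $kL\le n$, this follows from $\supp(s)\subseteq K$ and $\|s\|^2=t$. If $kL>n$, then $\|W_K\|^2\lesssim kL$, and it follows from $\|(\Gamma s)_K\|\le\|W_K\|\|Ws\|+n\sqrt t$ and \eqref{eq:Ws}.

The seeds in $\mathcal C$ have disjoint supports, and $|S|\le k$. So Cauchy--Schwarz and (P1) give
\[
\frac1N\sum_{s\in\mathcal C}\|(D|s|)_S\|^2\le\frac tN\|D_{SS}\|_F^2\le\frac{2t^2}{|S|}\cdot4|S|\cdot\frac{\eta^2\hl^2}{k}\lesssim\frac{\eta^2\lambda^2t^2}{k}.
\]
The same bound holds for $D^*$, by Lemma~\ref{lem:A}. Finally, $\gamma^2\ge\delta^2\lambda^2t^2/k\ge\delta^2C^2tnkL/4$. Hence the average of $\|r_s\|^2$ is $O((\delta C)^{-2}+\eta^2/\delta^2)=O(\delta^2)$.
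\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We show that the list contains a useful hint. If $|S|<t$, the support of some seed contains $S$, and it is useful by \eqref{eq:S}. So let $|S|\ge t$, and assume \eqref{eq:unif} and the events of Lemmas~\ref{lem:feasible} and~\ref{lem:sound}.

Consider the solution found for the first program. Choose $s\in\mathcal C$ with $\|r_s\|\lesssim\delta$. Every $i\in S\setminus H_s$ has $|v_i|\le8r_{si}$. Together with \eqref{eq:S}, this gives $\|v_{[d]\setminus H_s}\|\lesssim\delta$. By (P3), $|H_s|\le192m_\kappa$. Therefore $H_s$ is useful in each of the following cases:
\begin{itemize}
\item $\kappa\ne k$, by \eqref{eq:hyp};
\item the signal is weak, by \eqref{eq:weak};
\item the signal is strong and $n\ge d$, since then $h(|H_s|)\le d\log3\le2n\le\eta^2\Lambda$.
\end{itemize}

In the remaining case, $\kappa=k$, the signal is strong and $n<d$. The algorithm then finds a solution of the second program, and we apply Lemma~\ref{lem:sound} to it. Let $\bar F$ and $\bar r$ be the averages of $F_s$ and $r_s$ over $\mathcal C$. By (P5)--(P7),
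\begin{equation}\label{eq:upper}
\|\bar F^\top\bu\|^2\le\frac1{N^2}\sum_{s,s'\in\mathcal C}\bu^\top M_{ss'}\bu\le\bu^\top R\bu+\eta\hl+\frac mN\le\bu^\top R\bu+3\eta\lambda .
\end{equation}
The last step uses $m/N\le2k^2/|S|\le2k\log d\le\eta\lambda$, which follows from \eqref{eq:S} and \eqref{eq:klogd}.

On the other hand, (P4) and Lemma~\ref{lem:sound} give, for $i\in S$,
\[
(\bar F^\top\bu)_i\ge\sqrt\lambda\big(\tfrac14|v_i|-\bar r_i\big)-|\ip{W_i,\bu}|-b-\eta\sqrt{\hl/k}.
\]
Multiply by $|v_i|$ and sum over $S$. We have $\|v\|_1\le\sqrt k$, $\|\bar r\|\lesssim\delta$ and $\|W_K^\top\bu\|+b\sqrt k\lesssim\eta\sqrt\lambda$. Hence
\[
\|\bar F^\top\bu\|\ge\sqrt\lambda\big(\tfrac14-O(\delta)\big)\ge\sqrt\lambda/5 .
\]
By \eqref{eq:upper}, $\bu^\top R\bu\ge\lambda/30$. Since $R\succeq0$ and $\Tr R\le4\lambda$, every orthonormal eigenbasis of $R$ contains a vector $w$ with $\ip{w,\bu}^2\ge1/120$. This vector is useful.
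\end{proof}

\section{Lower Bounds}

In this section $u$ and $v$ are random, as described before Theorem~\ref{thm:lower}. Put
\[
\pi=\frac kd,\qquad\nu=\frac{t\beta^2n}{k^2},\qquad a=\sqrt{\beta/k}\,\|u\|,\qquad a_0=\sqrt{2\beta n/k}.
\]
Then $a\le a_0$ and $a_0^4=4\nu n/t$. Given $u$, a column with $v_i\ne0$ has density $1+\psi_u(\ip{y,\bu})$ with respect to $N(0,\Id_n)$, where
\[
\psi_u(z)=e^{-a^2/2}\cosh(az)-1=\sum_{j\ge2\text{ even}}\frac{a^j}{\sqrt{j!}}\mathsf H_j(z)
\]
and $\mathsf H_j$ are the orthonormal Hermite polynomials.

\begin{lemma}\label{lem:adv}
Let $p\ge2$ be an integer. Let $\chi_u$ be functions with $|\chi_u|\le(6a_0)^p/\sqrt{p!}$, such that $\phi_u=\psi_u-\chi_u$ is orthogonal to polynomials of degree less than $p$. Suppose that under $\mathbb P$, given $u$, the columns are independent with density $1+\pi\phi_u(\ip{y,\bu})$. Then, for an absolute constant $C_1$,
\[
\Adv_t(\mathbb P)^2\le\sum_{j=0}^t\omega^j,\qquad\text{where}\quad\omega=\frac{ek^2}{td}\Big(\frac{C_1\nu}{p}\Big)^{p/2}e^{4\nu}.
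\]
\end{lemma}
\begin{proof}
The likelihood ratio is the sum over $T\subseteq[d]$ of the functions $\pi^{|T|}\E_u\prod_{i\in T}\phi_u(\ip{y_i,\bu})$. Since $\phi_u$ has mean zero, these functions are orthogonal in $L^2(\mathbb Q)$. Those with $|T|>t$ are orthogonal to all functions of column degree at most $t$.

Let $u'$ be an independent copy of $u$, and let $\rho=\ip{\bu,\bu'}$. Cauchy--Schwarz and Fact~\ref{f:hermite} give
\[
\Adv_t(\mathbb P)^2\le\sum_{j=0}^t\binom dj\pi^{2j}\,\E\mathcal K^j,\qquad\mathcal K=\sum_{l\ge p}\hat\phi_u(l)\hat\phi_{u'}(l)\rho^l .
\]
Put $Z=a_0^2|\rho|$. We have $|\hat\phi_u(l)\hat\phi_{u'}(l)|\le2a_0^{2l}/l!+\hat\chi_u(l)^2+\hat\chi_{u'}(l)^2$. Hence, for an absolute constant $C_0$,
\[
|\mathcal K|\le2\frac{Z^p}{p!}e^Z+2\cdot36^p\frac{Z^p}{p!}\le\Big(\frac{C_0Z}{p}\Big)^pe^Z .
\]
By Fact~\ref{f:sphere}, $\E Z^{2pj}\le(8pj\nu/t)^{pj}$ and $\E e^{2jZ}\le2e^{8j^2\nu/t}$. So by Cauchy--Schwarz, for $1\le j\le t$ the $j$-th summand is at most
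\[
\Big[\frac{ek^2}{jd}\Big(\frac{C_1j\nu}{tp}\Big)^{p/2}e^{4\nu}\Big]^j .
\]
This is at most $\omega^j$, because $(j/t)^{p/2}\le j/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Apply Lemma~\ref{lem:adv} with $p=2$ and $\chi_u=0$. Since $k^2\le td$, we have $k^2/(td)\le3e^{-L}$, and so $\omega\lesssim\nu e^{4\nu-L}$. Hence there is an absolute constant $c_0\in(0,1)$ such that $\omega\le1/2$ whenever $\nu\le c_0^2L$.

(b) Take $c\le c_0/2$. If $\nu\le c_0^2L$, use $E=0$. Otherwise $c_0^2L<\nu\le c^2(L+q)$, which implies $q\ge3L\ge\max\{2,L+1\}$. Put $p=\lfloor q\rfloor$, so that $\nu\le4c^2p$.

We first check the size of the parameters. Using $d/k=(n/t)^q$, for large $d$ we get
\[
\beta^2=\nu\Big(\frac{k^2}{td}\Big)^2\Big(\frac nt\Big)^{2q-1}\ge\nu e^{-2L}\Big(\frac nt\Big)^{2L+1}\ge1 .
\]
So $b_*^2=a_0^2/2=\sqrt{\nu n/t}$, and $b_*^2/\log d\to\infty$. Both $p$ and $\nu$ are at most $\log d$. Hence, for large $d$, we have $a_0^2\ge p$, $12a_0\le n/t$ and $\pi\le1/2$.

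For $j<p$, Lemma~\ref{lem:match} gives $\chi_j$ with $|\chi_j|\le3^p$ such that $\mathsf H_j-\chi_j$ is orthogonal to polynomials of degree less than $p$. Put $\chi_u=\sum_{j<p}\hat\psi_u(j)\chi_j$. Then $\psi_u-\chi_u$ is orthogonal to these polynomials, and $\chi_u$ has mean zero. The numbers $a_0^j/\sqrt{j!}$ are nondecreasing for $j\le p$, so
\[
|\chi_u|\le p\,3^p\frac{a_0^p}{\sqrt{p!}}\le\frac{(6a_0)^p}{\sqrt{p!}}\le\frac12\Big(\frac nt\Big)^q=\frac1{2\pi}.
\]
Thus $1-\frac\pi{1-\pi}\chi_u$ is a probability density with respect to $N(0,1)$, and it is at most $2$.

In every column with $v_i=0$, the adversary replaces the component along $\bu$ by an independent sample from this density. With probability $1-o(1)$, all old and new components are $O(\sqrt{\log d})$, so $\|E\|_{1\to2}=o(b_*)$. Given $u$, the columns of $Y+E$ are independent with density $1+\pi(\psi_u-\chi_u)(\ip{y,\bu})$. Lemma~\ref{lem:adv} applies with
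\[
\omega\le e\,(4C_1c^2)^{p/2}e^{16c^2p},
\]
which is at most $1/2$ for small enough $c$.
\end{proof}

\appendix

\section{Properties of Sparse Vectors}

\begin{fact}\label{f:trunc}
Let $z=x+e$, where $x$ is supported on a set $K$ of size at most $k$. Let $J$ index the $k$ entries of $z$ of largest magnitude. Then $\|z_J-x\|\le2\|e_{J\cup K}\|$.
\end{fact}
\begin{proof}
The vector $z_J$ is a best $k$-sparse approximation of $z_{J\cup K}$. So $\|z_J-z_{J\cup K}\|\le\|x-z_{J\cup K}\|=\|e_{J\cup K}\|$. Now apply the triangle inequality.
\end{proof}

\section{Hermite Polynomials}

We write $\hat f(j)$ for the coefficient of $\mathsf H_j$ in a square-integrable function $f$.

\begin{fact}[{\cite[Chapters 9 and 11]{OD14}}]\label{f:hermite}
If $y,y'$ are jointly Gaussian standard variables with correlation $\rho$, then $\E f(y)g(y')=\sum_j\hat f(j)\hat g(j)\rho^j$. Every polynomial $Q$ of degree at most $p$ satisfies $\|Q\|_4\le3^{p/2}\|Q\|_2$.
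\end{fact}

\begin{lemma}\label{lem:match}
For every square-integrable $\psi$ and every integer $p\ge0$, there is a measurable $\chi$ with $|\chi|\le3^p\|\psi\|_2$ such that $\psi-\chi$ is orthogonal to all polynomials of degree at most $p$.
\end{lemma}
\begin{proof}
Let $Q$ have degree at most $p$. H\"older's inequality gives $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, so $\|Q\|_2\le3^p\|Q\|_1$ by Fact~\ref{f:hermite}. Thus the functional $Q\mapsto\E[\psi Q]$ has norm at most $3^p\|\psi\|_2$ on this subspace of $L^1$. By the Hahn--Banach theorem, it extends to $L^1$ with the same norm. The extension is represented by a function $\chi\in L^\infty$.
\end{proof}

\section{Concentration Inequalities}

\begin{fact}[{\cite[Theorem 4.6.1]{Ver18}}]\label{f:gauss}
Let $X$ be an $a\times j$ matrix of independent standard Gaussians, and let $x>0$. With probability at least $1-2e^{-x}$,
\[
\|X^\top X-a\Id\|\lesssim\sqrt{a(j+x)}+j+x .
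\]
For $a=1$, this gives $\|X\|^2\lesssim j+x$.
\end{fact}

\begin{fact}[Chernoff bound]\label{f:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $\E X\le\mu\le y$. Then $\Pr[X\ge y]\le(e\mu/y)^y$.
\end{fact}

\begin{fact}[Bernstein's inequality, {\cite[Theorem 2.10]{BLM13}}]\label{f:bern}
Let $X_i$ be independent, with $\sum_i\E|X_i|^r\le\frac{r!}2Va^{r-2}$ for all integers $r\ge2$. Then for $x>0$,
\[
\Pr\Big[\Big|\sum_i(X_i-\E X_i)\Big|\ge\sqrt{2Vx}+ax\Big]\le2e^{-x}.
\]
\end{fact}

\begin{fact}\label{f:sphere}
Let $\rho$ be the inner product of two independent uniform unit vectors in $\R^n$. For integers $r\ge1$ and real $x>0$,
\[
\E\rho^{2r}\le(2r/n)^r,\qquad\E e^{x|\rho|}\le2e^{x^2/(2n)},\qquad\Pr[|\rho|\ge x]\le2e^{-nx^2/2}.
\]
\end{fact}
\begin{proof}
The variable $\rho$ is symmetric, and $\E\rho^{2r}=(2r-1)!!/\prod_{i=0}^{r-1}(n+2i)$. So its even moments and its moment generating function are bounded by those of $N(0,1/n)$. All three bounds follow.
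\end{proof}

\end{document}
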